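# Sharp Normal Approximation for Vectors of Projected Scaled Deviations with Many Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Outlier detection by projection pursuit uses the vector of median–MAD scaled deviations of a point along $s$ directions. Mazumder and Serfling (2011) proved this vector asymptotically normal for fixed $s$. We bound the error of the normal approximation for every sample size $n$, every $s$, and every dimension. We assume that the standardized projections have bounded Lipschitz densities near the median and the median $\pm$ MAD, with uniform positivity conditions there. Put $L=\log(ns)$, and let $\lambda\ge0$ be the least eigenvalue of the correlation matrix of the $2s$ indicators defining the medians and MADs. The error over rectangles, and over bands simultaneous in the point being assessed, is at most a constant times
$$
\frac{L^{3/2}}{\sqrt{n\lambda+\sqrt{nL}}}.
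$$
For $s\ge n^\alpha$ with fixed $\alpha>0$, and $n$ large, this order, capped at one, is attained for every $\lambda\in[0,1]$, including the logarithms. In that range the worst-case error tends to zero exactly when $\log s=o(\max\{(n\lambda)^{1/3},n^{1/5}\})$. For normal data with projection correlations bounded away from $\pm1$, the error is $O(L^{7/4}n^{-1/2})$ in any dimension.

*AMS 2000 Subject Classification:* Primary 62H99. Secondary 62G20, 60F05

*Key words and phrases:* Outlier detection; Projection pursuit; Median absolute deviation; Berry–Esseen bound; High dimension

# 1 Introduction

A point of a multivariate data set is suspect if it lies far from the median, in units of the median absolute deviation (MAD), along some direction. Maximizing over all directions gives the projection outlyingness (Zuo, 2003). That maximum is expensive, so practical methods retain finitely many directions. Their number may still far exceed the sample size. A distribution theory for such methods should therefore say (i) how accurate the normal approximation is, (ii) how many directions it tolerates, and (iii) what happens when directions are nearly redundant.

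To fix notation, let $\mathbf X_1,\dots,\mathbf X_n$ be independent copies of $\mathbf X$ in $\mathbb R^d$, and let $\mathbf u_1,\dots,\mathbf u_s$ be nonrandom unit vectors. Write $\nu_j,\zeta_j$ for the median and MAD of $\mathbf u_j'\mathbf X$, and $\widehat\nu_j,\widehat\zeta_j$ for sample versions. The scaled deviations of $\mathbf x\in\mathbb R^d$ are
$$
\eta_j(\mathbf x)=\frac{\mathbf u_j'\mathbf x-\nu_j}{\zeta_j},\qquad
\widehat\eta_j(\mathbf x)=\frac{\mathbf u_j'\mathbf x-\widehat\nu_j}{\widehat\zeta_j},\qquad 1\le j\le s.
$$
Extending Pan, Fung, and Fang (2000), Theorem 2 of Mazumder and Serfling (2011) shows that $\sqrt n(\widehat{\boldsymbol\eta}(\mathbf x)-\boldsymbol\eta(\mathbf x))$ has a normal limit. There $s$, $d$, and $\mathbf x$ are fixed, and no rate is given.

In Section 2 we assume Lipschitz densities near the relevant points and prove that the approximation error is at most a constant times
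$$
r=\frac{L^{3/2}}{\sqrt{n\lambda+\sqrt{nL}}},\qquad L=\log(ns). \tag{1}
$$
Here $\lambda$ is the least eigenvalue of a correlation matrix of indicators, and it may be zero. The bound does not involve $d$ and covers bands simultaneous in $\mathbf x$. Linearizing the median and MAD and bounding the Bahadur remainder leads only to the order $(L^5/n)^{1/4}$. This is the case $\lambda=0$ of (1). For $\lambda$ bounded away from zero, (1) has order $(L^3/n)^{1/2}$.

Section 3 shows that $\min\{1,r\}$ is the exact worst-case order for every $\lambda$, when $s\ge n^\alpha$ and $n$ is large. Section 4 bounds $\lambda$ from below for normal data. It also gives a limit theorem under differentiability alone, which contains the theorem of Mazumder and Serfling.

For one direction, limit theory for the MAD is due to Hall and Welsh (1985), Falk (1997), and Mazumder and Serfling (2009), and Shestakov (2011) gives convergence rates. Kosorok and Ma (2007) approximate the marginal laws of many medians. For *sums* of bounded vectors, Chernozhukov, Chetverikov, Kato, and Koike (2026) obtain the sharp error $(\log^3s/n)^{1/2}$ over rectangles, with no covariance restriction. See also Lopes and Masini (2026). An inequality for a sample median can be rewritten as an inequality for a sum (Reiss, 1974), but this device fails for a MAD centered at an estimated median. Section 3 shows, moreover, that the covariance-free rate for sums is false for scaled deviations.

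Several ingredients of our proof are borrowed. Lindeberg replacement with implicit Gaussian smoothing appears in Kuchibhotla and Rinaldo (2020) and Lopes (2022), and mixed smoothing in Chernozhukov, Chetverikov, and Koike (2023). Multipliers matching third moments are used by Deng and Zhang (2020), and smoothed median equations by Horowitz (1998). Chernozhukov *et al.* (2026) bound derivatives by probabilities of thin layers, and use nearly identical coordinates in lower bounds. The new step is to carry out the replacement on the random estimating *maps* themselves. Lemma 2 makes this possible by differentiating the Gaussian measure of the image of a polygon with respect to the map.

# 2 Normal Approximation for Vectors of Projections

## 2.1 Assumptions and notation

Let $n\ge3$. A sample median is any statistic having at least $n/2-\log n$ observations on each side, with ties counted on both sides. A sample MAD is such a median of the absolute deviations from it. This covers the usual versions and, for large $n$, those with a bounded shift of rank. If $\widehat\zeta_j=0$, put $\widehat\eta_j=0$.

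Assume $\zeta_j>0$, and let $F_j$ be the distribution function of $Y_{ij}=(\mathbf u_j'\mathbf X_i-\nu_j)/\zeta_j$. For a constant $\kappa\ge4$, our assumption is the following.

- **(B)** On each interval $[z-1/\kappa,z+1/\kappa]$, $z\in\{-1,0,1\}$, every $F_j$ has a derivative $f_j$ that is bounded by $\kappa$ and is $\kappa$-Lipschitz. Also $f_j(0)\ge1/\kappa$ and $f_j(-1)+f_j(1)\ge1/\kappa$.

Define
$$
\xi_{ij}=\begin{pmatrix}I\{Y_{ij}\le0\}-\frac12\\ I\{|Y_{ij}|\le1\}-\frac12\end{pmatrix},\qquad
J_j=\begin{pmatrix}f_j(0)&0\\ f_j(1)-f_j(-1)&f_j(1)+f_j(-1)\end{pmatrix}.
$$
Let $\Gamma$ be the covariance matrix of $\xi_i=(\xi_{ij})_{j\le s}\in\mathbb R^{2s}$. Let $\lambda\in[0,1]$ be the least eigenvalue of the correlation matrix $4\Gamma$. With $Z=(Z_j)_{j\le s}\sim N(0,\Gamma)$, put
$$
U_j=-J_j^{-1}Z_j,\qquad G_j(\mathbf x)=-(1,\eta_j(\mathbf x))\,U_j .
$$
The vector $(G_j(\mathbf x))_{j\le s}$ is the normal limit for fixed $s$. We measure the error by
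$$
\rho_n=\sup_{a,b}\Big|P\big\{a_j(\mathbf x)\le\sqrt n(\widehat\eta_j(\mathbf x)-\eta_j(\mathbf x))\le b_j(\mathbf x)\ \ \forall j,\mathbf x\big\}
-P\big\{a_j(\mathbf x)\le G_j(\mathbf x)\le b_j(\mathbf x)\ \ \forall j,\mathbf x\big\}\Big|,
$$
where $a_j,b_j$ range over all functions from $\mathbb R^d$ to $[-\infty,\infty]$. Rectangles at a single $\mathbf x$ are a special case.

In this section, $c$ and $C$ are positive constants depending only on $\kappa$. An event is *negligible* if its probability is at most $Cn^{-3}$. Set
$$
p=\sqrt{L/n},\qquad \varepsilon=p/\sqrt{\lambda+p},
$$
so that $r=\varepsilon L$. Since $r\ge\min\{1,p\}/\sqrt2$, we may assume that $p$ is below any prescribed constant depending on $\kappa$. Then $p/\sqrt2\le\varepsilon\le\sqrt p$.

We use two known results, in both of which $C_0$ is an absolute constant.

- **(N)** If $W$ is centered normal in $\mathbb R^m$ with all variances at least $b^2$, then for all $t$ and $v>0$, $P(W\le t+v)-P(W\le t)\le C_0(v/b)\sqrt{\log(em)}$. This is Nazarov's inequality (Chernozhukov, Chetverikov, and Kato, 2017).
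- **(S)** Let $W$ be a sum of independent centered vectors in $\mathbb R^m$ whose coordinates are bounded by $b$, and let each coordinate of $W$ have variance one. Then $W$ and the centered normal vector with the same covariance assign to any rectangle probabilities differing by at most $C_0b\log^{3/2}(em)$ (Chernozhukov *et al.*, 2026, Theorem 1).

Take equally spaced unit vectors $e_1,\dots,e_{4n}$ in $\mathbb R^2$. For $t=(t_{jk})$, define compact convex polygons, possibly empty, by
$$
K_j(t)=\{\theta\in\mathbb R^2:e_k'\theta\le t_{jk},\ 1\le k\le4n\},
$$
and put $P_*(t)=P\{U_j\in K_j(t)\ \forall j\}$. A scalar added to $t$ is added to every entry.

By (B), the singular values of $J_j$ lie in $[\sigma,C]$ for some $\sigma=\sigma(\kappa)>0$. The eigenvalues of $\operatorname{Cov}(\xi_{ij})$ are $P(-1\le Y_{ij}\le0)$ and $P(0<Y_{ij}\le1)$, and both exceed $c$. Thus $c\le\operatorname{Var}(e'U_j)\le C$ for unit vectors $e$, and (N) gives
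$$
0\le P_*(t+v)-P_*(t)\le Cv\sqrt L,\qquad v>0. \tag{2}
$$

Call a smooth map $\Psi_j:\mathbb R^2\to\mathbb R^2$ *regular* if $\sup_\theta\|\nabla\Psi_j(\theta)-J_j\|<\sigma/2$. By the contraction principle, a regular map is a diffeomorphism of $\mathbb R^2$. It and its inverse are $C$-Lipschitz, and its Jacobian determinant lies in $[c,C]$. In particular, if two regular maps differ uniformly by at most $v$, their zeros differ by at most $Cv$.

Perturbations will be smooth maps $\psi:\mathbb R^2\to\mathbb R^2$ with bounded gradient, normed by
$$
\|\psi\|_*=\sup|\psi|+\sup_K\oint_{\partial K}|\dot\psi|\,d\ell .
$$
Here $K$ ranges over convex polygons, and the dot denotes the derivative in arc length $\ell$. Vectors are identified with constant maps.

## 2.2 Three lemmas

We first show that
$$
T_j=\sqrt n\,(\widehat\nu_j-\nu_j,\ \widehat\zeta_j-\zeta_j)'/\zeta_j
$$
is nearly the zero of a regular map. Put $R=A\sqrt L$ and $h=BL/n$, with constants $A,B$ to be chosen.

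Fix a smooth $g_0$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $0\le g_0'\le1$, and let $g(y)=g_0(y/h)$. Let $q$ be smooth, with $0\le q'\le1$, $|q|\le2R$, and $q(y)=y$ for $|y|\le R$. Define
$$
g_{ij}^{z}(\theta)=g\big(z+n^{-1/2}q(\theta_1+z\theta_2)-Y_{ij}\big),\qquad z\in\{-1,0,1\},
$$
$$
g_{ij}=(g_{ij}^0,\ g_{ij}^1-g_{ij}^{-1})',\qquad \psi_{ij}(\theta)=g_{ij}(\theta)-Eg_{ij}(\theta).
$$

**Lemma 1** *Under (B), the constants $A,B$ can be chosen, depending only on $\kappa$, so that the following hold.*

1. *$\|\psi_{ij}\|_*\le C$, $E\|\psi_{ij}-\xi_{ij}\|_*\le Cp$, and $n^{-1/2}\sup\|\nabla\psi_{ij}\|\le\sigma/8$.*
2. *For $0\le i\le n$, the following event has negligible complement:*
$$
\mathcal E_i=\Big\{\max_j\sup_\theta\Big\|n^{-1/2}\sum_{l>i}\nabla\psi_{lj}(\theta)\Big\|\le\sigma/4\Big\}.
$$
3. *Outside a negligible event, for every $j$,*
$$
|T_j|\le R/2,\qquad \Big|J_jT_j+n^{-1/2}\sum_{i}\psi_{ij}(T_j)\Big|\le CL/\sqrt n .
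$$

PROOF OF LEMMA 1. By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, outside a negligible event every empirical distribution function is uniformly within $2p$ of its $F_j$. Near zero, both $F_j(y)$ and $F_j(1+y)-F_j(-1-y)$ have slope at least $1/(2\kappa)$. The first slope bound gives $|T_{j1}|\le C\sqrt L$. Recentering at the sample median changes the second function by at most $Cp$, so also $|T_{j2}|\le C\sqrt L$. Choose $A$ so that $|T_j|\le R/2$ on this event.

Each $g_{ij}^z$ is a monotone function of a linear form, with values in $[0,1]$. Its variation around a convex polygon is therefore at most 2, which gives $\|\psi_{ij}\|_*\le C$. Moreover, $g_{ij}$ equals the constant $\xi_{ij}+(\frac12,\frac12)'$ unless $Y_{ij}$ is within $2R/\sqrt n+h$ of $\{-1,0,1\}$. This has probability at most $Cp$, which gives the second bound in part 1. The third follows for large $B$ from $n^{-1/2}\|\nabla\psi_{ij}\|\le5/(nh)$.

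The norm in part 2 is at most
$$
5\sup_y\Big|n^{-1}\sum_{l>i}\{g'(y-Y_{lj})-Eg'(y-Y_{lj})\}\Big|,
$$
with $y$ within $2R/\sqrt n$ of $\{-1,0,1\}$. The summands are bounded by $1/h$ and have variance at most $\kappa/h$. By Bernstein's inequality, the average at a given $y$ exceeds $\sigma/40$ in absolute value with probability at most $2e^{-cBL}$, where $c$ does not depend on $B$. Since $|g''|\le C/h^2$, a grid of $Cn^2$ points approximates the supremum to within $\sigma/40$. A union bound proves part 2 for large $B$.

Chernoff's inequality and a covering by $Cn$ intervals show that, outside a negligible event, for every $j$ and every such $y$, at most $CL$ of the $Y_{ij}$ lie within $h$ of $y$. The definitions of the sample median and MAD then give
$$
n^{-1}\sum_i g_{ij}(T_j)=(\tfrac12,\tfrac12)'+O(L/n).
$$
By (B), $Eg_{ij}(\theta)=(\frac12,\frac12)'+n^{-1/2}J_j\theta+O(p^2+h)$ uniformly for $|\theta|\le R/2$. Subtracting proves part 3. $\square$

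Let $\varphi_\tau$ be the $N(0,\tau^2I_2)$ density. For a family of smooth maps $\Psi=(\Psi_j)_{j\le s}$, define
$$
H_j(\Psi_j,t)=\int_{\Psi_j(K_j(t))}\varphi_\tau(z)\,dz,\qquad H(\Psi,t)=\prod_jH_j(\Psi_j,t).
$$
Write $D_j$ for differentiation with respect to $\Psi_j$. Let $\|D_{j_1}\cdots D_{j_k}H\|$ be the supremum of the absolute mixed derivative over perturbations of $\|\cdot\|_*$-norm at most one. Put
$$
\mathcal D_k(\Psi,t)=\sum_{j_1,\dots,j_k}\|D_{j_1}\cdots D_{j_k}H(\Psi,t)\|.
$$

**Lemma 2** *If all $\Psi_j$ are regular and $\delta=\tau/\sqrt L$, then for $1\le k\le4$,*
$$
\mathcal D_k(\Psi,t)\le C\delta^{-k}\{H(\Psi,t+\delta)-H(\Psi,t)+n^{-3}\}.
$$

PROOF OF LEMMA 2. We first prove that
$$
\|D_j^kH_j\|\le C\delta^{-k}w_j,\qquad w_j=H_j(\Psi_j,t+\delta)-H_j(\Psi_j,t)+e^{-5L}. \tag{3}
$$
Write $K=K_j(t)$, and drop the index from $\Psi_j$. If $K$ has empty interior, $H_j$ vanishes for every smooth map. Otherwise $H_j=\int_K\varphi_\tau(\Psi)\det\nabla\Psi\,d\theta$. The derivative of this integrand in direction $\psi_1$ is the divergence of $\varphi_\tau(\Psi)\operatorname{adj}(\nabla\Psi)\psi_1$. Hence, with counterclockwise orientation,
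$$
D_jH_j[\psi_1]=\oint_{\partial K}\varphi_\tau(\Psi)\det(\psi_1,\dot\Psi)\,d\ell .
$$
The determinant is linear in $\dot\Psi$. Differentiating in further directions $\psi_2,\dots,\psi_k$, with all $\|\psi_a\|_*\le1$, therefore gives
$$
|D_j^kH_j[\psi_1,\dots,\psi_k]|\le C\oint_{\partial K}\Big\{\|\nabla^{k-1}\varphi_\tau(\Psi)\|+\|\nabla^{k-2}\varphi_\tau(\Psi)\|\sum_{a=2}^k|\dot\psi_a|\Big\}d\ell, \tag{4}
$$
where the second term is absent for $k=1$.

Put $\widetilde\varphi=\varphi_\tau+e^{-5L}\varphi_{2\tau}$. For $0\le a\le3$ and $|z-z'|\le C\delta$, we claim that
$$
\|\nabla^a\varphi_\tau(z)\|\le C\delta^{-a}\widetilde\varphi(z'). \tag{5}
$$
By scaling take $\tau=1$, so that the left side is at most $C(1+|z|)^ae^{-|z|^2/2}$. If $|z|\le10\sqrt L$, then $(1+|z|)^a\le C\delta^{-a}$ and $\varphi_1(z)\le C\varphi_1(z')$. Otherwise the left side is at most $Ce^{-|z|^2/8}e^{-|z|^2/4}\le Ce^{-5L}e^{-|z'|^2/8}$. This proves (5).

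Let $S=K_j(t+\delta)\setminus K$. For each $\theta\in\partial K$, the set $S$ contains half of the disc of radius $\delta$ about $\theta$, namely the half beyond a supporting line. Average (5), with $z=\Psi(\theta)$ and $z'=\Psi(\theta')$, over $\theta'$ in that half-disc. Then (4) is at most
$$
C\delta^{-k-1}\oint_{\partial K}\int_SI\{|\theta'-\theta|\le\delta\}\,\widetilde\varphi(\Psi(\theta'))\,d\theta'\,d\mu(\theta),\qquad
d\mu=\Big(1+\delta\sum_{a=2}^k|\dot\psi_a|\Big)d\ell .
$$
A convex curve has length at most $2\pi\delta$ inside any disc of radius $\delta$. Such a disc thus has $\mu$-measure at most $C\delta$. Fubini's theorem and the lower bound on the Jacobian now give the bound $C\delta^{-k}\int_{\Psi(S)}\widetilde\varphi\le C\delta^{-k}w_j$, which is (3).

Each nonempty set of at most four indices arises from a bounded number of tuples $(j_1,\dots,j_k)$. So (3) and the product form of $H$ yield
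$$
\mathcal D_k\le C\delta^{-k}\sum_{\emptyset\ne\mathcal S\subset\{1,\dots,s\}}\ \prod_{j\in\mathcal S}w_j\prod_{j\notin\mathcal S}H_j
=C\delta^{-k}\Big\{\prod_j(H_j+w_j)-\prod_jH_j\Big\}.
$$
Finally, $\prod_j(H_j+w_j)\le H(\Psi,t+\delta)+(1+e^{-5L})^s-1$, and the last difference is at most $Cn^{-3}$. $\square$

We now replace the random maps $\psi_i=(\psi_{ij})_j$ by constant vectors, one at a time. Let $M_i$ take the two values $1\pm\sqrt{3/2}$, with mean zero. Since $M_i^2=2M_i+\frac12$, we have $EM_i^2=\frac12$ and $EM_i^3=1$. Let $\xi_i^*$ be copies of $\xi_1$, let $Z^{(i)}$ be copies of $Z$, and let $N\sim N(0,I_{2s})$. All these variables are independent of each other and of the data. For $0\le i\le n$, define
$$
\Psi_j^{(i)}(\theta)=J_j\theta+n^{-1/2}\sum_{l>i}\psi_{lj}(\theta)+n^{-1/2}\sum_{l\le i}\chi_{lj}+\varepsilon N_j,
\qquad \chi_l=M_l\xi_l^*+Z^{(l)}/\sqrt2,
$$
$$
P_i(t)=P\{0\in\Psi_j^{(i)}(K_j(t))\ \forall j\},\qquad \rho^*=\max_i\sup_t|P_i(t)-P_*(t)|.
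$$

**Lemma 3** *Under (B), $\rho^*\le Cr$.*

PROOF OF LEMMA 3. Fix $\delta_0\ge p$, to be chosen at the end. No constant will depend on it. A bar denotes averaging over shifts of $t$; for example,
$$
\bar P_i(t)=\delta_0^{-1}\int_0^{\delta_0}P_i(t+v)\,dv .
$$

*Step 1: The last map.* The zero of $\Psi_j^{(n)}$ is $-J_j^{-1}$ times the $j$th block of
$$
n^{-1/2}\sum_lM_l\xi_l^*+(2n)^{-1/2}\sum_lZ^{(l)}+\varepsilon N.
$$
Condition on the normal terms, and apply (S) to the $4ns$ standardized linear forms that define the polygons. This replaces the first sum by an $N(0,\Gamma/2)$ vector, at cost $CL^{3/2}/\sqrt n\le Cr$. Outside a negligible event, $\max_j|\varepsilon N_j|\le C\varepsilon\sqrt L$. By (2),
$$
\sup_t|P_n(t)-P_*(t)|\le Cr. \tag{6}
$$

*Step 2: Expected derivatives.* Fix $1\le i\le n$. The part common to $\Psi^{(i-1)}$ and $\Psi^{(i)}$ contains a normal vector with covariance
$$
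\varepsilon^2I+\frac{i-1}{2n}\Gamma\succeq\tau_i^2I,\qquad \tau_i^2=\varepsilon^2+\frac{\lambda(i-1)}{8n}.
$$
We may therefore write this common part as $\Xi+\tau_iN'$, with $N'$ standard normal and independent of $\Xi$. Using $\tau=\tau_i$ in $H$, we have
$$
P_{i-1}(t)=EH(\Xi+n^{-1/2}\psi_i,t),\qquad P_i(t)=EH(\Xi+n^{-1/2}\chi_i,t).
$$
Put $\delta=\delta_i=\tau_i/\sqrt L$, and note that $\delta_i\ge(2n)^{-1/2}$.

Let $\pi$ be either $yn^{-1/2}\psi_i$ or $n^{-1/2}(yM_i\xi_i^*+y'Z^{(i)}/\sqrt2)$, for fixed $y,y'\in[0,1]$. On $\mathcal E_i$, all maps in $\Xi+\pi$ and in $\Xi+n^{-1/2}\psi_i$ are regular. Outside a negligible event, corresponding maps differ uniformly by at most $Cp$. After $\tau_iN'$ is added to both, their zeros therefore differ by at most $Cp$. Hence the nondecreasing function $\Pi(v)=E[I_{\mathcal E_i}H(\Xi+\pi,t+v)]$ satisfies
$$
P_{i-1}(t+v-Cp)-Cn^{-3}\le\Pi(v)\le P_{i-1}(t+v+Cp)+Cn^{-3}.
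$$
By monotonicity, (2), and $\delta_0\ge p$,
$$
\begin{aligned}
\frac1{\delta_0}\int_0^{\delta_0}\{\Pi(v+\delta)-\Pi(v)\}\,dv
&\le\frac{\min(\delta,\delta_0)}{\delta_0}\{\Pi(\delta+\delta_0)-\Pi(0)\}\\
&\le\frac{\min(\delta,\delta_0)}{\delta_0}\{C(\delta+\delta_0)\sqrt L+2\rho^*\}\le C\delta\Lambda,
\end{aligned}
$$
where $\Lambda=\sqrt L+\rho^*/\delta_0$. Lemma 2 now gives
$$
E[I_{\mathcal E_i}\bar{\mathcal D}_k(\Xi+\pi,t)]\le C\delta_i^{1-k}\Lambda,\qquad 1\le k\le4. \tag{7}
$$

*Step 3: One replacement.* Condition on $\Xi$ and work on $\mathcal E_i$. Both are independent of $\psi_i$ and $\chi_i$. Expand $\bar H(\Xi+n^{-1/2}\psi_i)$ to third order. The linear term has mean zero, and by Lemma 1 and (7) the expected remainder is at most $Cn^{-2}\delta_i^{-3}\Lambda$.

In the terms of orders $k=2,3$, replace $\psi_i$ by $\xi_i$, one argument at a time. Since $E\|\psi_{ij}-\xi_{ij}\|_*\le Cp$ for every $j$, the conditional expected change is at most $Cp\,n^{-k/2}\bar{\mathcal D}_k(\Xi,t)$. The resulting expansion is
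$$
\bar H(\Xi)+\frac1{2n}ED^2\bar H(\Xi)[\xi_i,\xi_i]+\frac1{6n^{3/2}}ED^3\bar H(\Xi)[\xi_i,\xi_i,\xi_i]. \tag{8}
$$

For $\chi_i$, let $\mathcal A=\frac14\sum_{a,b}\Gamma_{ab}\partial_a\partial_b$, acting on constant shifts of the maps. Put $\Xi'=\Xi+n^{-1/2}M_i\xi_i^*$. Expanding in the variance of the normal term gives, conditionally on $\Xi'$,
$$
E\bar H\Big(\Xi'+\frac{Z^{(i)}}{\sqrt{2n}}\Big)=\bar H(\Xi')+\frac{\mathcal A\bar H(\Xi')}{n}
+\frac1{n^2}\int_0^1(1-y)\,E\mathcal A^2\bar H\Big(\Xi'+\frac{\sqrt y\,Z^{(i)}}{\sqrt{2n}}\Big)dy .
$$
Expand the first term about $\Xi$ to third order, and the second to first order. The moments of $M_i$ give exactly (8). Every remainder is a fourth derivative with bounded coefficients, at a point covered by (7).

The order-three replacement error is dominated by the order-two error, because $\delta_i\ge(2n)^{-1/2}$. Including the negligible complement of $\mathcal E_i$, we obtain
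$$
|\bar P_{i-1}(t)-\bar P_i(t)|\le C\Big(\frac{p}{n\delta_i}+\frac1{n^2\delta_i^3}\Big)\Lambda+Cn^{-3}. \tag{9}
$$

*Step 4: Summation.* We have
$$
\frac1n\sum_i\tau_i^{-1}\le\frac C{\sqrt{\lambda+p}},\qquad \frac1n\sum_i\tau_i^{-3}\le\frac C{\varepsilon(\lambda+p)}.
$$
For $\lambda\le p$, use $\varepsilon^2\ge(\lambda+p)/4$. For $\lambda>p$, separate the term $i=1$ and compare the rest with an integral. Since $L/n=\varepsilon^2(\lambda+p)$, summing (9) gives
$$
\max_i\sup_t|\bar P_i(t)-\bar P_n(t)|\le C\varepsilon\sqrt L\,\Lambda .
$$
Now $\bar P_i(t-\delta_0)\le P_i(t)\le\bar P_i(t)$. With (2) and (6), this yields a constant $C_1\ge1$ such that
$$
\rho^*\le C_1\{\delta_0\sqrt L+\varepsilon L+\varepsilon\sqrt L\,\rho^*/\delta_0\}.
$$
Take $\delta_0=2C_1\varepsilon\sqrt L$, which is at least $p$, and move the last term to the left side. $\square$

## 2.3 The approximation theorem

**Theorem 4** *Assume (B). For all $n\ge3$, $s\ge1$, and $d\ge1$,*
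$$
\rho_n\le C\,\frac{\log^{3/2}(ns)}{\sqrt{n\lambda+\sqrt{n\log(ns)}}},
$$
*where $C$ depends only on $\kappa$.*

PROOF OF THEOREM 4. When $\widehat\zeta_j>0$, the vector $\widetilde T_j=T_j\zeta_j/\widehat\zeta_j$ satisfies, for every $\mathbf x$,
$$
\sqrt n(\widehat\eta_j(\mathbf x)-\eta_j(\mathbf x))=-(1,\eta_j(\mathbf x))\,\widetilde T_j . \tag{10}
$$
By Lemma 1, outside a negligible event, every $\widehat\zeta_j$ is positive, every $\Psi_j^{(0)}$ is regular, and
$$
|\widetilde T_j-T_j|\le CL/\sqrt n\le C\varepsilon\sqrt L,\qquad |\Psi_j^{(0)}(T_j)|\le C\varepsilon\sqrt L .
$$
So $\widetilde T_j$ is within $C\varepsilon\sqrt L$ of the zero of $\Psi_j^{(0)}$. Lemma 3 and (2) give
$$
\sup_t|P\{\widetilde T_j\in K_j(t)\ \forall j\}-P_*(t)|\le Cr. \tag{11}
$$

By (10), a band event is $\{\widetilde T_j\in\mathcal K_j\ \forall j\}$ for some closed convex sets $\mathcal K_j\subset\mathbb R^2$. Its normal counterpart is $\{U_j\in\mathcal K_j\ \forall j\}$. Outside a negligible event, all $\widetilde T_j$ and $U_j$ lie in a centered closed disc $\mathbb B$ of radius $R'=C\sqrt L$. If some $\mathcal K_j\cap\mathbb B$ is empty, both events are negligible.

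Otherwise, let $t_{jk}$ be the support function of $\mathcal K_j\cap\mathbb B$ at $e_k$. Every unit vector is within $1/n$ of some $e_k$, and these support functions are $R'$-Lipschitz. Hence
$$
K_j(t-2R'/n)\cap\mathbb B\subset\mathcal K_j\cap\mathbb B\subset K_j(t).
$$
The theorem follows from (11) and (2). $\square$

The Bahadur remainder, on the scale of $T_j$, has order about $n^{-1/4}$, and Theorem 4 does not make it smaller. What enters (9) is the probability, of order $p$, that an observation falls near one of the three thresholds. The normal smoothing supplied by $\lambda$ makes the error linear in that probability.

# 3 The Bound Is Attained

We need the quantile coupling form of the large deviation theorem of Feller (1943); see Mason and Zhou (2012).

- **(Q)** There is an absolute constant $C_0$ with the following property. Let $S$ be a sum of independent centered variables bounded by one, with standard deviation $b\ge C_0$. If $S$ is realized as the quantile transform of a standard normal $N$, then $|S-bN|\le C_0(1+N^2)$ whenever $|N|\le b/C_0$.

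**Theorem 5** *For each $\alpha\in(0,1]$ there are $\kappa$, $c>0$, and $n_0$ with the following property. For all $n\ge n_0$, $s\ge n^\alpha$, and $\lambda\in[0,1]$, there is a distribution on $\mathbb R^s$ such that, with the coordinate directions, (B) holds, $4\Gamma$ has least eigenvalue $\lambda$, and*
$$
\rho_n\ge c\min\{1,r\}.
$$
*This holds for every version of the sample median and MAD, and the discrepancy occurs for an orthant at a single point $\mathbf x$.*

PROOF OF THEOREM 5. Constants now depend only on $\alpha$, and $n$ is large. At $s=\lfloor e^{\sqrt n}\rfloor$ we already have $r\ge1$, and larger $s$ can be treated by appending independent coordinates. So assume $\log s\le\sqrt n$. Then $p$ and $\varepsilon$ tend to zero uniformly. Put $m=\lfloor\sqrt s\rfloor$, so that $\log m\asymp L$.

*The population.* Form $m$ independent blocks of $m$ variables $V_{bj}$. Each block draws a label $\mathcal I_b$ uniformly from $\{1,2,3,4\}$. Given the label, the variables of the block are independent. With probability $\beta=\sqrt{1-\lambda}$, a variable is uniform on the $\mathcal I_b$th quarter of $[0,1]$. Otherwise it is uniform on $[0,1]$. Thus every $V_{bj}$ is marginally uniform. The remaining $s-m^2$ variables are independent uniforms.

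The coordinates of $\mathbf X$ are $Q(V-\frac12)$, where $V$ runs through these variables. Here $Q$ is an odd function on $[-\frac12,\frac12]$ with a positive Lipschitz derivative, such that
$$
Q(1/4)=1,\qquad Q'(1/4)=2,\qquad Q(v)=v+av^2\ \text{ for small }v\ge0.
$$
The constant $a\ge1$ is chosen below. Then $\nu_j=0$, $\zeta_j=1$, $J_j=I_2$, and (B) holds with $\kappa$ depending only on $Q$.

Both indicators in $\xi_{ij}$ depend only on the quarter containing $V$, and they are uncorrelated under the uniform law. Consequently $4\Gamma=\mathbf R\otimes I_2$, where the correlation matrix $\mathbf R$ has entries $1-\lambda$ within blocks, off the diagonal, and zero between blocks. Its least eigenvalue is $\lambda$.

For independent standard normals $N_b,N_{bj}$, put
$$
W_b=\beta N_b+\sqrt\lambda\max_jN_{bj},\qquad W=\max_bW_b .
$$
Define $t_0$ by $P(W_1>t_0)=1/m$. The bounds $1-\Phi(z)\le P(W_1>z)\le m(1-\Phi(z))$ show that $t_0\asymp\sqrt L$.

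For $t\in[t_0/2,2t_0]$, put $v=t/(2\sqrt n)\asymp p$, $y=Q(v)$, and $\mathbf x=(y,\dots,y)'$. Consider the event $\mathcal R$ that $\widehat\eta_j(\mathbf x)\ge0$ for all $m^2$ block coordinates. It is the orthant with lower limits $-\sqrt n\,y$. Since $G_j(\mathbf x)=Z_{j1}+yZ_{j2}$, its normal counterpart has probability
$$
P\Big\{W\le\frac{2\sqrt n\,y}{\sqrt{1+y^2}}\Big\}\ge P\Big\{W\le t+\frac{at^2}{4\sqrt n}\Big\}. \tag{12}
$$

*The counts.* Let $\pi_0=\frac12+v$, and write $V_{ibj}$ and $\mathcal I_{ib}$ for the variables and labels of the $i$th observation. Put
$$
S_{bj}=\frac2{\sqrt n}\sum_i(\pi_0-I\{V_{ibj}\le\pi_0\}).
$$
The sample MADs are almost surely positive. So on $\mathcal R$ every block median is at most $y$, and
$$
\max_{b,j}S_{bj}\le t+2n^{-1/2}\log n. \tag{13}
$$

Given label $k$, the probability of $\{V\le\pi_0\}$ is $\pi_k=\beta a_k+(1-\beta)\pi_0$, where $(a_1,\dots,a_4)=(1,1,4v,0)$. For a uniform label $\mathcal I$, direct calculation gives
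$$
\sigma_0^2:=4\operatorname{Var}(\pi_{\mathcal I})=(1-\lambda)(1-4v+12v^2),
$$
$$
\sigma_1^2:=4E\{\pi_{\mathcal I}(1-\pi_{\mathcal I})\}=1-4v^2-\sigma_0^2\ge(\lambda+4v)(1-4v).
$$
Thus $\sigma_0=\beta+O(v)$ and $\sigma_1\ge\sqrt{\lambda+4v}-Cv$.

In each block, use (Q) to generate $\sum_i(\pi_0-a_{\mathcal I_{ib}})$ from $N_b$. Then draw the labels from their conditional law given that sum. Given the labels, the sums $\sum_i(\pi_{\mathcal I_{ib}}-I\{V_{ibj}\le\pi_0\})$ are independent. Generate them from the $N_{bj}$ by conditional quantile transforms.

Outside a negligible event, all these normals are bounded by $4\sqrt L$, and all label counts are $(n/4)(1+O(p))$. The conditional variances are then $(n\sigma_1^2/4)(1+O(p))\ge c\sqrt{nL}$. This is much larger than $L$, so (Q) applies and gives, uniformly in $b$ and $j$,
$$
S_{bj}=\sigma_0N_b+\sigma_1N_{bj}+O(L/\sqrt n).
$$
Also $\max_jN_{bj}\ge\sqrt{\log m}$ in every block, except with probability at most $m\exp(-m^{1/3})$, which is negligible. Finally, $\sqrt{\lambda+4v}-\sqrt\lambda\ge2v/\sqrt{\lambda+4v}\ge c\varepsilon$. Together with (13), these facts give
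$$
P(\mathcal R)\le P\{W\le t-c_1\varepsilon\sqrt L+C_2L/\sqrt n\}+Cn^{-3}, \tag{14}
$$
where $c_1$ and $C_2$ depend on neither $a$ nor $t$.

*The comparison.* Choose $a=a(\alpha)$ so that $at_0^2/16\ge C_2L$. Put $u=c_1\varepsilon\sqrt L$ and $t=t_0+u-C_2L/\sqrt n$, which lies in $[t_0/2,2t_0]$ for large $n$. By (12) and (14),
$$
\rho_n\ge P(W\le t_0+u)-P(W\le t_0)-Cn^{-3}.
$$

The maximum of $m$ standard normals has the log-concave density $m\Phi'\Phi^{m-1}$. So $W_1$ has a log-concave density, and hence a log-concave survival function. That function is at least $\frac12$ at $0$ and equals $1/m$ at $t_0$. It follows that $P(W_1>t_0+u)\le z/m$, where
$$
z=\exp\{-u\log(m/2)/t_0\}\le e^{-c\varepsilon L}=e^{-cr}.
$$
By independence of the blocks,
$$
P(W\le t_0+u)-P(W\le t_0)\ge(1-z/m)^m-(1-1/m)^m\ge(1-z)/e\ge c\min\{1,r\}.
$$
Since $r\ge(2n)^{-1/2}$, the term $Cn^{-3}$ is absorbed. $\square$

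**Corollary 6** *Let $s_n\ge n^\alpha$ and $\lambda_n\in[0,1]$, and fix $\kappa$ at least as large as in Theorem 5. Consider all dimensions, distributions, and sets of $s_n$ directions that satisfy (B) and have $\lambda\ge\lambda_n$. The supremum of $\rho_n$ over this class tends to zero if and only if*
$$
\log s_n=o\big(\max\{(n\lambda_n)^{1/3},\,n^{1/5}\}\big).
$$

PROOF OF COROLLARY 6. The quantity $r$ decreases in $\lambda$. By Theorems 4 and 5, the supremum has order $\min\{1,(L^3/(n\lambda_n))^{1/2},(L^5/n)^{1/4}\}$, and $L\asymp\log s_n$. $\square$

# 4 Two Further Settings

## 4.1 Normal data

When $s>d$, the projections are linearly dependent. Their indicators need not be, and $\lambda$ can remain large even for $s$ much larger than $d$.

**Corollary 7** *Let $\mathbf X$ be nondegenerate normal, and suppose that $|\operatorname{Corr}(\mathbf u_j'\mathbf X,\mathbf u_k'\mathbf X)|\le1-\gamma$ for $j\ne k$, with $0<\gamma\le1$. Then, with absolute constants,*
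$$
\lambda\ge c\sqrt{\gamma/\log(2s)},\qquad \rho_n\le C\gamma^{-1/4}L^{7/4}n^{-1/2}.
$$

PROOF OF COROLLARY 7. Assumption (B) holds with an absolute $\kappa$. Let $\mathbf R$ be the correlation matrix of the projections. One component of $2\xi_{ij}$ is almost surely odd in $Y_{ij}$, and the other is even. After reordering, their Hermite expansions show that $4\Gamma$ has two diagonal blocks. Each has the form $\sum_{k\ge1}a_k\mathbf R^{\circ k}$, where $a_k\ge0$, $\sum a_k=1$, and $\mathbf R^{\circ k}$ is the entrywise power.

Both components are sign-valued step functions with one or two jumps. At two standard normals with correlation $1-v$, such a function takes different values with probability of order $\sqrt v$. Thus
$$
\sum_ka_k\{1-(1-v)^k\}\asymp\sqrt v,\qquad 0<v\le1.
$$
Put $A_m=\sum_{k\ge m}a_k$. Taking $v=1/m$ gives $A_m\le Cm^{-1/2}$. In turn,
$$
c\sqrt v\le v\sum_{k<m}A_k+A_m\le Cv\sqrt m+A_m .
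$$
Taking $v$ to be a small multiple of $1/m$ gives $A_m\ge cm^{-1/2}$.

For $k\ge m=\lceil\gamma^{-1}\log(2s)\rceil$, the off-diagonal entries of $\mathbf R^{\circ k}$ are at most $1/(2s)$ in absolute value, so $\mathbf R^{\circ k}\succeq I/2$. The other powers are positive semidefinite. Each block therefore has least eigenvalue at least $A_m/2$, and Theorem 4 completes the proof. $\square$

## 4.2 Differentiability alone

Assumption (B) is stronger than the differentiability assumed by Mazumder and Serfling (2011). Under a uniform version of their condition, the classical linearization still allows $s$ to grow.

**Proposition 8** *Suppose that each $F_j$ has derivatives $f_j(z)\le\kappa$ at $z\in\{-1,0,1\}$, satisfying the lower bounds in (B). Suppose also that*
$$
|F_j(z+v)-F_j(z)-vf_j(z)|\le|v|\,\omega(|v|)
$$
*for a fixed nondecreasing $\omega$ with $\omega(0+)=0$. Put $l=\log(2s)$. If $l^5/n\to0$ and $l\,\omega(M\sqrt{l/n})\to0$ for every $M$, then the normal approximation error tends to zero, uniformly over $\mathbf x$ and over rectangles in $\mathbb R^s$.*

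PROOF OF PROPOSITION 8. As in Lemma 1, the DKW inequality gives $\max_j|T_j|=O_p(\sqrt l)$. For fixed $M$, the intervals of radius $M\sqrt{l/n}$ about $-1,0,1$ have probability $O(\sqrt{l/n})$. Apply Bernstein's inequality to their counts, and the DKW inequality conditionally on the counts. Uniformly in $j$, the normalized empirical processes then oscillate on these intervals by $O_p(l^{3/4}n^{-1/4})$.

Insert this bound and the expansion of $F_j$ into the inequalities defining the median and MAD. The errors have orders $l^{3/4}n^{-1/4}$, $n^{-1/2}\log n$, and $\sqrt l\,\omega(M\sqrt{l/n})$. Since also $\max_j|\widetilde T_j-T_j|=O_p(l/\sqrt n)$,
$$
\max_j\Big|\widetilde T_j+J_j^{-1}n^{-1/2}\sum_i\xi_{ij}\Big|=o_p(l^{-1/2}).
$$
In (10), normalize $(1,\eta_j(\mathbf x))$ to unit length. The resulting linear forms have variances in $[c,C]$, as in Section 2.1, with constants depending on $\kappa$ and $\omega$. Now (S) and (N) give the result. $\square$

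For fixed $s$ and a fixed distribution, the assumption of Mazumder and Serfling supplies such $\kappa$ and $\omega$, and both growth conditions are automatic. Their Theorem 2 is thus a special case.

# 5 Conclusions and Recommendations

1. Under (B), the normal approximation to the scaled deviations has error $O(r)$ in every dimension, including for bands simultaneous in $\mathbf x$.
2. For $s\ge n^\alpha$ and large $n$, the order $\min\{1,r\}$ is exact in the worst case. With $\lambda$ bounded away from zero, the admissible range is $\log s=o(n^{1/3})$. Without a restriction on $\lambda$, it is $\log s=o(n^{1/5})$.
3. Directions should be chosen so that their projections are well separated in correlation. For normal data, a fixed separation gives the rate $n^{-1/2}$ up to a power of $L$.
4. For fixed $s$ and $\lambda>0$, our bound is $O(n^{-1/2}\log^{3/2}n)$. We do not claim that the logarithm is needed there.
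5. Directions computed from an independent pilot sample are covered by conditioning, provided they satisfy (B). Directions computed from the same sample are not covered.

## References

- [1] Chernozhukov, V., Chetverikov, D., and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.
- [2] Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, version of December 12.
- [3] Chernozhukov, V., Chetverikov, D., and Koike, Y. (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. *Annals of Applied Probability* **33** 2374–2425.
- [4] Deng, H. and Zhang, C.-H. (2020). Beyond Gaussian approximation: bootstrap for maxima of sums of independent random vectors. *Annals of Statistics* **48** 3643–3671.
- [5] Falk, M. (1997). Asymptotic independence of median and MAD. *Statistics and Probability Letters* **34** 341–345.
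- [6] Feller, W. (1943). Generalization of a probability limit theorem of Cramér. *Transactions of the American Mathematical Society* **54** 361–372.
- [7] Hall, P. and Welsh, A. H. (1985). Limit theorems for the median deviation. *Annals of the Institute of Statistical Mathematics* **37** 27–36.
- [8] Horowitz, J. L. (1998). Bootstrap methods for median regression models. *Econometrica* **66** 1327–1351.
- [9] Kosorok, M. R. and Ma, S. (2007). Marginal asymptotics for the "large p, small n" paradigm: with applications to microarray data. *Annals of Statistics* **35** 1456–1486.
- [10] Kuchibhotla, A. K. and Rinaldo, A. (2020). High-dimensional CLT for sums of non-degenerate random vectors: $n^{-1/2}$-rate. arXiv:2009.13673.
- [11] Lopes, M. E. (2022). Central limit theorem and bootstrap approximation in high dimensions: near $1/\sqrt n$ rates via implicit smoothing. *Annals of Statistics* **50** 2492–2513.
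- [12] Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- [13] Mason, D. M. and Zhou, H. H. (2012). Quantile coupling inequalities and their applications. *Probability Surveys* **9** 439–479.
- [14] Mazumder, S. and Serfling, R. (2009). Bahadur representations for the median absolute deviation and its modifications. *Statistics and Probability Letters* **79** 1774–1783.
- [15] Mazumder, S. and Serfling, R. (2011). Computationally easy outlier detection via projection pursuit with finitely many directions. Preprint.
- [16] Pan, J.-X., Fung, W.-K., and Fang, K.-T. (2000). Multiple outlier detection in multivariate data using projection pursuit techniques. *Journal of Statistical Planning and Inference* **83** 153–167.
- [17] Reiss, R.-D. (1974). On the accuracy of the normal approximation for quantiles. *Annals of Probability* **2** 741–744.
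- [18] Shestakov, O. V. (2011). On the rate of convergence of sample median absolute deviation distribution to the normal law. *Informatics and its Applications* **5**(3) 74–79.
- [19] Zuo, Y. (2003). Projection-based depth functions and associated medians. *Annals of Statistics* **31** 1460–1490.
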